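\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[square,numbers,sort&compress]{natbib}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\renewcommand{\epsilon}{\varepsilon}

\newtheoremstyle{scstyle}{\topsep}{\topsep}{\itshape}{}{\scshape}{.}{3pt}{}
\theoremstyle{scstyle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of Claim.}}{\hspace*{\fill}$\diamond$\end{trivlist}}

\numberwithin{equation}{section}

\begin{document}

\title{Extreme functions which are Borel\\ and discontinuous everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
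Basu, Conforti and Di Summa used a Hamel basis to construct an extreme function for the single-row Gomory--Johnson model with right-hand side $1/2$ whose graph is dense in $\R\times[0,1]$. Their function is not Lebesgue measurable. For any number of rows and any right-hand side, we construct an extreme function of Baire class~2 that maps every nonempty open set onto $[0,1]$. The function is a facet, and its Baire class is the lowest possible. More generally, we determine which bands between two continuous functions $\ell<u$ are the closure of the graph of a minimal function, and we show that each of them is the closure of the graph of a facet of Baire class~2.
\end{abstract}

\section{Introduction}

Let $n\ge1$ and $b\in\R^n\setminus\Z^n$. The infinite group model of Gomory and Johnson \cite{GJ1,GJ2} with $n$ rows is the set $I_b$ of all functions $y:\R^n\to\Z_+$ that have finite support and satisfy
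\[\sum_{x\in\R^n}y(x)x\in b+\Z^n.\]
A function $\pi:\R^n\to\R_+$ is {\em valid} if $\sum_x\pi(x)y(x)\ge1$ for all $y\in I_b$. Nonnegativity is part of the definition throughout this paper; see \cite{structure} for a justification and \cite{light} for a survey of the model.

A valid function $\pi$ is {\em minimal} if no other valid function $\pi'$ satisfies $\pi'\le\pi$. We will work with the following description, due to Gomory and Johnson (see \cite[Theorem 2.6]{light}).

\begin{theorem}\label{th:GJ}
The minimal functions are exactly the functions $\pi:\R^n\to\R_+$ that vanish on $\Z^n$ and satisfy, for all $x,y\in\R^n$,
\[\pi(x+y)\le\pi(x)+\pi(y)\ \mbox{ (subadditivity)},\qquad \pi(x)+\pi(b-x)=1\ \mbox{ (symmetry)}.\]
\end{theorem}

In particular, a minimal function takes values in $[0,1]$ and is {\em periodic}, i.e., invariant under translations by $\Z^n$.
\smallskip

A valid function is {\em extreme} if it is not the average of two distinct valid functions. Let $P(\pi)$ be the set of $y\in I_b$ with $\sum_x\pi(x)y(x)=1$. A valid function $\pi$ is a {\em facet} if it is the only valid function $\pi'$ with $P(\pi)\subseteq P(\pi')$. If $\pi$ is the average of valid functions $\pi_1,\pi_2$, then $P(\pi)\subseteq P(\pi_i)$ for $i=1,2$. Hence every facet is extreme. The converse fails for discontinuous functions \cite{KZ}.

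\paragraph{Irregular extreme functions.}
For $n=1$, a continuous extreme function that is piecewise $C^2$ must be piecewise linear \cite{DiSumma}. Without the smoothness assumption this is false \cite{BCCZ}, and a continuous extreme function can have infinitely many slopes \cite{slopes}. When $b$ is rational, every continuous minimal function is a uniform limit of piecewise linear extreme functions. This was shown by Basu, Hildebrand and Molinaro \cite{BHM} for $n=1$ and by Lebair and Basu \cite{LB} for all $n$. For piecewise linear functions of one variable with rational data, K\"oppe and Zhou \cite{inject} obtained approximations that also preserve the values on a finite cyclic group.

K\"oppe and Zhou \cite{KZ} found an extreme function that is discontinuous throughout two intervals. The result closest to ours is that of Basu, Conforti and Di Summa \cite{BCD}: for $n=1$ and $b=1/2$, there is an extreme function whose graph is dense in $\R\times[0,1]$. We are not aware of a later strengthening. Their function takes only rational values and is congruent modulo 1 to an additive function defined through a Hamel basis. It is not Lebesgue measurable (Remark \ref{rem:BCD}). One could therefore hope that dense graphs are a by-product of the axiom of choice, and that they disappear among Borel functions, as they do for the solutions of Cauchy's equation. We show that this is not the case.

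Recall that a function is of {\em Baire class 1} if it is the pointwise limit of a sequence of continuous functions, and of {\em Baire class 2} if it is the pointwise limit of a sequence of functions of Baire class 1. Such functions are Borel.

\begin{theorem}\label{th:strip}
For every $n\ge1$ and $b\in\R^n\setminus\Z^n$ there is a facet $\pi$ of Baire class 2 such that $\pi(U)=[0,1]$ for every nonempty open set $U\subseteq\R^n$, and $\pi=1/2$ outside a set of Hausdorff dimension zero.
\end{theorem}

The Baire class cannot be lowered, because every function of Baire class 1 has points of continuity \cite[Section 24]{Kechris}. The value $1/2$ is also forced: every measurable minimal function whose graph is dense in $\R^n\times[0,1]$ equals $1/2$ almost everywhere (Proposition \ref{prop:half}).

Theorem \ref{th:strip} is the case $\ell=0$, $u=1$ of our main result.

\begin{theorem}\label{th:main}
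Let $n\ge1$ and $b\in\R^n\setminus\Z^n$. Let $\ell,u:\R^n\to\R$ be continuous with $\ell<u$ everywhere, and let $\Sigma:=\{(x,t):\ell(x)\le t\le u(x)\}$. The following are equivalent:
\begin{enumerate}[(a)]
\item $\Sigma$ is the closure of the graph of a minimal function;
\item $\ell$ is periodic and subadditive, $\ell(0)=0$, and $u(x)=1-\ell(b-x)$ for all $x$;
\item $\Sigma$ is the closure of the graph of a facet of Baire class 2.
\end{enumerate}
If these conditions hold, $\phi$ is any minimal function with $\ell\le\phi\le u$, and $D\subseteq\R^n$ is countable, then the facet $\pi$ in (c) can be chosen so that:
\begin{enumerate}[(i)]
\item $t\in\pi(U)$ whenever $U$ is a nonempty open set and $\ell\le t\le u$ on $U$;
\item $\pi=(\ell+u)/2$ outside a set of Hausdorff dimension zero;
\item $\pi=\phi$ on $D$.
\end{enumerate}
\end{theorem}

Since $\ell<u$, a function as in (c) is discontinuous everywhere. The next corollary shows that such facets are plentiful. In particular, they generate every cut that a minimal function generates for an integer program.

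\begin{cor}
Let $\phi$ be a minimal function and let $D\subseteq\R^n$ be countable. Then some facet as in Theorem \ref{th:strip} agrees with $\phi$ on $D$. If $\phi$ is continuous, then it is a uniform limit of facets of Baire class 2 that are discontinuous everywhere and agree with $\phi$ on $D$.
\end{cor}

\begin{proof}
Apply Theorem \ref{th:main} with $\ell=0$, $u=1$ for the first statement, and with $\ell=(1-\epsilon)\phi$, $u=\ell+\epsilon$, $0<\epsilon<1$, for the second.
\end{proof}

The only form of the axiom of choice in our proofs is the axiom of dependent choices.

\section{Bands, facets and generic maps on Cantor sets}

We view periodic functions as functions on the torus $G:=\R^n/\Z^n$, and we keep the names $b$ and $D$ for the images in $G$. For $x\in G$, let $\|x\|$ be the Euclidean distance from a representative of $x$ to $\Z^n$.

We start with the elementary part of Theorem \ref{th:main}.

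\begin{lemma}\label{lem:band}
In Theorem \ref{th:main}, (a) implies (b). If (b) holds, then $0\le\ell<u\le1$, there is a minimal function $\phi$ with $\ell\le\phi\le u$, and $m:=(\ell+u)/2$ satisfies
\begin{equation}\label{eq:m}
m(x)+m(b-x)=1,\qquad m(x+y)\le m(x)+\ell(y)\qquad\mbox{for all }x,y.
\end{equation}
In particular, $m$ is subadditive.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the closure of the graph of a minimal function $\pi$. Then $\Sigma$ is invariant under integer translations of $x$ and under $(x,t)\mapsto(b-x,1-t)$. Thus $\ell$ is periodic and $u(x)=1-\ell(b-x)$. Also $0\le\ell(0)\le\pi(0)=0$. Given $x,y$, choose $x_k\to x$ and $y_k\to y$ with $\pi(x_k)\to\ell(x)$ and $\pi(y_k)\to\ell(y)$. Taking limits in $\ell(x_k+y_k)\le\pi(x_k)+\pi(y_k)$ shows that $\ell$ is subadditive.

Assume (b). As $\ell$ is bounded and $\ell(kx)\le k\ell(x)$ for all integers $k\ge1$, we have $\ell\ge0$, and so $u\le1$. From $\ell(b-x)\le\ell(b-x-y)+\ell(y)$ we get $u(x+y)\le u(x)+\ell(y)$, and \eqref{eq:m} follows. Define $\phi$ on $G$ by $\phi(0)=0$, $\phi(b)=1$ and $\phi=m$ elsewhere. It is symmetric and lies between $\ell$ and $u$. Subadditivity is clear when $x=0$, $y=0$ or $x+y=b$. In all other cases $\phi(x+y)\le m(x+y)\le m(x)+m(y)\le\phi(x)+\phi(y)$.
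\end{proof}

\begin{prop}\label{prop:half}
If $\pi$ is a Lebesgue measurable minimal function whose graph is dense in $\R^n\times[0,1]$, then $\pi=1/2$ almost everywhere.
\end{prop}

\begin{proof}
Given $y\in G$, choose $y_k\to y$ with $\pi(y_k)\to0$. We have $\pi(x+y_k)\le\pi(x)+\pi(y_k)$, and $\pi(\cdot+y_k)\to\pi(\cdot+y)$ in $L^1(G)$. Hence $\pi(x+y)\le\pi(x)$ for almost all $x$. By Fubini's theorem, $\int_G\pi\le\pi(x)$ for almost all $x$. Thus $\pi$ is almost everywhere equal to its mean, which is $1/2$ by symmetry.
\end{proof}

\begin{remark}\label{rem:BCD}
The function $\pi$ of \cite{BCD} is congruent modulo 1 to an additive function $f$ with $f(1/2)=1$. Hence $\pi(x+1/4)-\pi(x)\in\frac12+\Z$ for all $x$. By Proposition \ref{prop:half}, it is not Lebesgue measurable.
\end{remark}

The next lemma is the standard argument behind the Facet Theorem of Gomory and Johnson \cite{tspace} (see also \cite{light,KZ}).

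\begin{lemma}\label{lem:facet}
Let $\pi$ be minimal and let $\pi'$ be valid with $P(\pi)\subseteq P(\pi')$. Then $\pi'$ is minimal, and $\pi(\sum_ix_i)=\sum_i\pi(x_i)$ implies $\pi'(\sum_ix_i)=\sum_i\pi'(x_i)$ for all $x_1,\dots,x_k\in\R^n$.
\end{lemma}

\begin{proof}
Think of the elements of $I_b$ as finite lists of points. The lists $(x,b-x)$, $(b)$ and $(b,z)$, where $x\in\R^n$ and $z\in\Z^n$, belong to $P(\pi)$. So $\pi'$ is symmetric and vanishes on $\Z^n$. Validity for the list $(x,y,b-x-y)$ then gives subadditivity. For the last statement, use the list $(x_1,\dots,x_k,b-\sum_ix_i)\in P(\pi)$.
\end{proof}

We now describe our replacement for a Hamel basis. Let $K$ be the topological disjoint union of countably many copies $K_i$ of the Cantor set, let $p:K\to G$ be continuous, and let $H$ be a countable subgroup of $G$. For a continuous map $\alpha:K\to G$, let $N(\alpha)$ be the set of all sums
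\[\sum_{s=1}^k\big(c_s\alpha(z_s)+e_sp(z_s)\big),\]
where $k\ge1$, the points $z_1,\dots,z_k\in K$ are distinct, $c_s\in\Z\setminus\{0\}$ and $e_s\in\Z$.

\begin{lemma}\label{lem:generic}
Given nonempty open sets $O_i\subseteq G$, there is a continuous map $\alpha:K\to G$ such that $\alpha(K_i)\subseteq O_i$ for all $i$, $N(\alpha)\cap H=\emptyset$, and $N(\alpha)$ has Hausdorff dimension zero.
\end{lemma}

This lemma combines two known ideas. Haight \cite{Haight} constructed a set of reals whose difference set is $\R$ and whose iterated sumsets are null. In Ruzsa's version \cite{Ruzsa}, for cyclic groups, the set consists of the points $\alpha(z)$ and $\alpha(z)+z$, and $\alpha$ is adjusted to cancel one linear combination at a time. We make the same adjustment inside a category argument, in the spirit of Mycielski's construction of independent sets \cite{Mycielski}.

\begin{proof}
Let $X$ be the space of continuous maps $\alpha:K\to G$ with $\alpha(K_i)\subseteq O_i$ for all $i$, with the topology of uniform convergence on each $K_i$. It is a countable product of nonempty open subsets of complete metric spaces, so Baire's theorem applies to it.

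Fix $h\in H$, an integer $q\ge1$, pairwise disjoint nonempty compact open sets $W_1,\dots,W_k\subseteq K$, and integers $c_s\ne0$ and $e_s$. There are countably many such choices. Put $f_s:=c_s\alpha+e_sp$ and $S(\alpha):=f_1(W_1)+\dots+f_k(W_k)$. Let $Y$ be the set of $\alpha\in X$ such that $h\notin S(\alpha)$ and $S(\alpha)$ can be covered by finitely many open balls whose radii $r_j$ satisfy $\sum_jr_j^{1/q}<1/q$. The set $Y$ is open, since $S(\alpha)$ is compact and depends continuously on $\alpha$ in the Hausdorff metric.

To see that $Y$ is dense, take $\alpha\in X$ and $0<\epsilon<1/2$. Choose locally constant maps $g_s:W_s\to G$ with $\|g_s-f_s\|<\epsilon$ on $W_s$. After adding a small constant to $g_1$, we may assume that the finite set $g_1(W_1)+\dots+g_k(W_k)$ does not contain $h$. Lift $g_s-f_s$ to a continuous map $\delta_s:W_s\to\R^n$ of norm less than $\epsilon$. Let $\alpha':=\alpha+\delta_s/c_s$ on each $W_s$, and $\alpha':=\alpha$ elsewhere. Then $\alpha'$ is within $\epsilon$ of $\alpha$, and $\alpha'\in X$ if $\epsilon$ is small. As $c_s\alpha'+e_sp=g_s$ on $W_s$, the set $S(\alpha')$ is finite and omits $h$. Thus $\alpha'\in Y$.

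Take $\alpha$ in all the sets $Y$. Then each $S(\alpha)$ misses $H$ and has Hausdorff dimension zero, and $N(\alpha)$ is the union of these countably many sets.
\end{proof}

Fix such a map $\alpha$ and a set $A\subseteq K$ on which $p$ vanishes. An {\em expression} of $x\in G$ is a way of writing
\[x=h+\sum_{z\in Z}\big(c_z\alpha(z)+e_zp(z)\big),\]
where $h\in H$, the set $Z\subseteq K$ is finite and possibly empty, $c_z\in\Z\setminus\{0\}$, $e_z\in\Z$, and $e_z=0$ for $z\in A$. We call $Z$ its {\em support} and $\sum_{z\in Z\setminus A}(|c_z|+|e_z|)$ its {\em size}. Since $N(\alpha)\cap H=\emptyset$,
\begin{equation}\label{eq:indep}
\mbox{every expression of an element of $H$ has empty support.}
\end{equation}
Expressions need not be unique, but the following weaker property will suffice.

\begin{lemma}\label{lem:finite}
For every $x\in G$ and $M\ge0$, there are only finitely many expressions of $x$ of size at most $M$.
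\end{lemma}

\begin{proof}
When two expressions are subtracted, a term with $z\in A$ either disappears or has $c_z\ne0$. So by \eqref{eq:indep}, two expressions of $x$ with the same terms outside $A$ are identical.

Suppose there is an infinite sequence of distinct expressions of $x$ of size at most $M$. List the support outside $A$ of the $i$-th one as $(z^i_1,\dots,z^i_k)$. Passing to a subsequence, we may assume that $k$ and the coefficients $(c_s,e_s)$ of $z^i_s$ do not depend on $i$, and that each sequence $(z^i_s)_i$ is constant or injective. At least one of them is injective, by the first paragraph. For large $i$, we have $z^i_s\notin\{z^1_1,\dots,z^1_k\}$ for every $s$ whose sequence is injective. Subtract the first expression from the $i$-th. The terms of the constant sequences cancel, and those of the injective sequences involve pairwise distinct points of $K$. This gives an expression of $0$ with nonempty support, contradicting \eqref{eq:indep}.
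\end{proof}

\section{The construction}

Facets are extreme, and extreme functions are minimal, so (c) implies (a) in Theorem \ref{th:main}. In view of Lemma \ref{lem:band}, it remains to construct $\pi$ from functions $\ell,u$ satisfying (b), a minimal function $\phi$ with $\ell\le\phi\le u$, and a countable set $D$.

We will lower $m=(\ell+u)/2$ on a thin set and raise it on the reflection of that set. The thin set is generated by weighted points of three kinds. Those of the first kind make the graph dense. Those of the second kind realize all small differences, and will force any function with the same additive relations as $\pi$ to be proportional to $\pi$ in the lower part of the band. Those of the third kind write the remaining points as sums of two points from the lower part.
\smallskip

Choose $\eta>0$ with $m-\ell\ge7\eta$ on $G$, and $r>0$ such that $\ell(y)<\eta$ whenever $\|y\|\le2r$. By subadditivity of $\ell$ and \eqref{eq:m},
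\begin{equation}\label{eq:osc}
|\ell(x+y)-\ell(x)|<\eta\quad\mbox{and}\quad|m(x+y)-m(x)|<\eta\qquad\mbox{if }\|y\|\le2r.
\end{equation}
Let $H$ be the subgroup of $G$ generated by $b$ and $D$, and put
\[H^*:=\{h\in H:m(h)-2\eta\le\phi(h)<m(h)\},\qquad
\mu(x):=\begin{cases}\phi(x)&\mbox{if }x\in H^*,\\ m(x)&\mbox{otherwise.}\end{cases}\]

Let $K$ be the disjoint union of Cantor sets $A_1,A_2,\dots$, $B$ and $C_1,C_2,\dots$. Write $A:=\bigcup_jA_j$ and $C:=\bigcup_jC_j$. We call the elements of $K$ {\em parameters}. Every nonempty compact metric space is a continuous image of the Cantor set. As the Cantor set is homeomorphic to its square, the map can be chosen with infinite fibers. We can therefore choose continuous maps $p:K\to G$ and $\tau:A\to\R$ as follows.
\begin{itemize}
\item Fix a countable base of nonempty open subsets of $G$. Enumerate all pairs $(U_j,q_j)$ consisting of a basic set and a rational number with $\sup_{U_j}\ell\le q_j<\inf_{U_j}m-2\eta$. We take $p=0$ on $A_j$ and $\tau(A_j)=[\sup_{U_j}\ell,\,q_j]$.
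\item The map $p$ sends $B$ onto $\{d\in G:\|d\|\le r\}$, and each such $d$ has infinitely many preimages in $B$.
\item The map $p$ sends each $C_j$ onto $G$.
\end{itemize}
Let $\alpha$ be given by Lemma \ref{lem:generic}, with $\alpha(A_j)\subseteq U_j$ for all $j$ and $\|\alpha\|<r$ on $B\cup C$.

To each parameter $z$ we attach one or two {\em items}. An item is a formal symbol with a position in $G$ and a real weight, given by this table:
\[\begin{array}{c|l|l}
&\mbox{first item}&\mbox{second item}\\ \hline
z\in A&(\alpha(z),\ \tau(z))&\\
z\in B&(\alpha(z),\ \eta)&(\alpha(z)+p(z),\ \eta)\\
z\in C&(\alpha(z),\ 3\eta)&(p(z)-\alpha(z),\ \mu(p(z))-3\eta)
\end{array}\]
Every item $(a,w)$ satisfies
\begin{equation}\label{eq:item}
\ell(a)\le w<m(a)-2\eta,\qquad\mbox{and $w\ge\eta$ if its parameter is not in $A$.}
\end{equation}
For the second item of $z\in C$, this follows from \eqref{eq:osc} and $\ell(p(z))+2\eta\le w\le m(p(z))-3\eta$. The other cases are immediate. We call the two items of a parameter $z\in C$ a {\em pair}. Their positions add up to $p(z)$ and their weights to $\mu(p(z))$.

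A {\em word} $R$ consists of a {\em base} $h\in H$ and a finite, possibly empty, multiset of items $(a_i,w_i)$. Its {\em value} and {\em weight} are
\[v(R):=h+\sum_ia_i,\qquad w(R):=\phi(h)+\sum_iw_i.\]
A word is {\em reduced} if it contains no pair, and {\em cheap} if it is reduced and $w(R)<m(v(R))$. In a reduced word, all items of a parameter $z$ involve $\alpha(z)$ with the same sign. Collecting terms therefore gives an expression of $v(R)$ whose support is the set of parameters of $R$, and this expression determines $R$. Since $m\le1$, a cheap word has at most $1/\eta$ items with parameters outside $A$, so its expression has size at most $2/\eta$. By Lemma \ref{lem:finite},
\begin{equation}\label{eq:finite}
\mbox{every $x\in G$ is the value of only finitely many cheap words.}
\end{equation}

A pair with sum $x$ and a cheap word of value $b-x$ together form a word of value $b$ and weight less than 1. To obtain a valid function we must therefore discard some pairs. Declare all parameters in $A\cup B$ {\em active}. For $j=1,2,\dots$ in turn, declare $z\in C_j$ active if and only if every cheap word of value $b-p(z)$ has an inactive parameter in $C_1\cup\dots\cup C_{j-1}$. (For $j=1$ this means that there is no cheap word of value $b-p(z)$.) A word is {\em active} if all its parameters are. A point of $G$ is {\em low} if it is the value of an active cheap word.

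\begin{lemma}\label{lem:active}
For $x\in G$, there is an active $z\in C$ with $p(z)=x$ if and only if $b-x$ is not low.
\end{lemma}

\begin{proof}
If such a $z$ exists, then no cheap word of value $b-x$ is active. Conversely, suppose that each cheap word of value $b-x$ has an inactive parameter. By \eqref{eq:finite}, there is a $j$ such that all these inactive parameters lie in $C_1\cup\dots\cup C_{j-1}$. Then any $z\in C_j$ with $p(z)=x$ is active.
\end{proof}

In analogy with the fill-in procedure of Gomory and Johnson \cite{GJ1}, let
\[\rho(x):=\inf\{w(R):R\mbox{ is an active word of value }x\},\qquad\inf\emptyset:=+\infty.\]
Since $\phi$ is subadditive, so is $\rho$. Moreover $\rho\le\phi$ on $H$, and $\rho\ge\ell$ by \eqref{eq:item} and $\phi\ge\ell$.

\begin{lemma}\label{lem:rho}
A point $x$ is low if and only if $\rho(x)<m(x)$, and in this case $\rho(x)$ is the weight of an active cheap word of value $x$. Furthermore, $\rho(b)=1$.
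\end{lemma}

\begin{proof}
Take an active word of value $x$. While it contains a pair whose parameter $z$ has $p(z)\in H^*$, delete the pair and add $p(z)$ to the base. This preserves the value and does not increase the weight, since $\phi$ is subadditive. Let $R$ be the resulting word. If $R$ is not reduced, it contains a pair of weight $m(p(z))$ for some active $z\in C$. Then, by \eqref{eq:m},
\begin{equation}\label{eq:pair}
w(R)\ge m(p(z))+\rho(x-p(z))\ge m(p(z))+\ell(x-p(z))\ge m(x).
\end{equation}
So if the original word has weight less than $m(x)$, then $R$ is cheap. Together with \eqref{eq:finite}, this proves the first statement.

Now let $x=b$. If $R$ is reduced, then it has no items by \eqref{eq:indep}, and $w(R)=\phi(b)=1$. Otherwise, with $z$ as above, $b-p(z)$ is not low by Lemma \ref{lem:active}. The first inequality in \eqref{eq:pair} then gives $w(R)\ge m(p(z))+m(b-p(z))=1$. Hence $1\le\rho(b)\le\phi(b)=1$.
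\end{proof}

Thus $\rho(x)+\rho(b-x)\ge1=m(x)+m(b-x)$, and $x$ and $b-x$ are never both low. We define
\[\pi(x):=\begin{cases}
\rho(x)&\mbox{if $x$ is low,}\\
1-\rho(b-x)&\mbox{if $b-x$ is low,}\\
m(x)&\mbox{otherwise.}
\end{cases}\]
A similar symmetrization is used for continuous functions in \cite{BHM,LB}. Checking the three cases gives
\begin{equation}\label{eq:minmax}
\pi(x)=\min\big\{\rho(x),\,\max\{m(x),\,1-\rho(b-x)\}\big\}.
\end{equation}
Call $x$ {\em neutral} if neither $x$ nor $b-x$ is low. All low points lie in $H\cup(H+N(\alpha))$. Therefore
\begin{equation}\label{eq:neutral}
\mbox{the set of points that are not neutral has Hausdorff dimension zero.}
\end{equation}
This is property (ii) of Theorem \ref{th:main}.

\begin{prop}\label{prop:minimal}
The function $\pi$ is minimal, $\ell\le\pi\le u$, and $\pi=\phi$ on $H$.
\end{prop}

\begin{proof}
Symmetry is clear from the definition. By \eqref{eq:minmax}, $\pi\ge\min\{\rho,m\}\ge\ell\ge0$, and then $\pi\le u$ by symmetry. On $H$ we have $\pi\le\rho\le\phi$. As $b\in H$ and both $\pi$ and $\phi$ are symmetric, $\pi=\phi$ on $H$. In particular $\pi(0)=0$.

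By symmetry, subadditivity amounts to $\pi(x_1)+\pi(x_2)+\pi(x_3)\ge1$ whenever $x_1+x_2+x_3=b$. If no $x_i$ is low, the sum is at least $m(x_1)+m(x_2)+m(x_3)\ge m(x_1+x_2)+m(x_3)=1$. So assume that $x_1$ is low. Each of the three functions $f=\rho$, $f=m$ and $f=1-\rho(b-\cdot)$ satisfies $f(x_1+x_2)\le\rho(x_1)+f(x_2)$. This inequality is preserved by maxima and minima, so it holds for $f=\pi$ by \eqref{eq:minmax}. As $\rho(x_1)=\pi(x_1)$, we obtain $1-\pi(x_3)=\pi(x_1+x_2)\le\pi(x_1)+\pi(x_2)$.
\end{proof}

The next two lemmas provide the additive relations that make $\pi$ a facet.

\begin{lemma}\label{lem:A}
\begin{enumerate}[(1)]
\item If $U\subseteq G$ is a nonempty open set and $\ell\le t<m-2\eta$ on $U$, then there is $z\in A$ with $\alpha(z)\in U$ and $\tau(z)=t$.
\item If $R$ is a cheap word with base $0$ and all parameters in $A$, then $\pi(v(R))=w(R)$. In particular, $\pi(\alpha(z))=\tau(z)$ for all $z\in A$.
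\end{enumerate}
\end{lemma}

\begin{proof}
(1) By continuity of $m$, there is an index $j$ with $U_j\subseteq U$ and $t\le q_j$. Then $t\in\tau(A_j)$.

(2) The word $R$ is active, so $v(R)$ is low and $\pi(v(R))=w(R')$ for a cheap word $R'$ of the same value. Subtracting the expression of $R$ from that of $R'$ gives an expression of $0$. Its support is empty by \eqref{eq:indep}, so $R'=R$. The last statement follows from \eqref{eq:item}.
\end{proof}

Call $x\in G$ {\em deep} if $\pi(x)<m(x)-2\eta$. Deep points are low.

\begin{lemma}\label{lem:B}
Let $x$ be deep, $\|d\|\le r$ and $\pi(x)\le\pi(x+d)$. Then there is $a\in G$ with $\|a\|<r$ such that
\[\pi(a)=\pi(a+d)=\eta,\qquad\pi(2a)=\pi(2a+2d)=2\eta,\qquad\pi(x+a+d)=\pi(x)+\eta.\]
\end{lemma}

\begin{proof}
Infinitely many $z\in B$ satisfy $p(z)=d$. By Lemma \ref{lem:finite}, we can choose one that is not in the support of any expression of $x$ of size at most $2/\eta+2$. Let $a:=\alpha(z)$.

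For $e\in\{0,1\}$ we have $\rho(2a+2ed)\le2\eta<m(2a+2ed)$, so $\pi(2a+2ed)=\rho(2a+2ed)$ is the weight of a cheap word. This word has exactly two items of parameter $z$, counted with multiplicity. Otherwise, subtracting $2\alpha(z)+2ep(z)$ from its expression would give an expression of $0$ with $z$ in its support. Hence $\pi(2a+2ed)=2\eta$. Since $\pi(a+ed)\le\rho(a+ed)\le\eta$, subadditivity gives $\pi(a+ed)=\eta$.

By \eqref{eq:osc}, $\rho(x+a+d)\le\pi(x)+\eta<m(x)-\eta<m(x+a+d)$. So $\pi(x+a+d)=\rho(x+a+d)=w(R)$ for an active cheap word $R$ of value $x+a+d$. This word has exactly one item of parameter $z$. Otherwise, subtracting $\alpha(z)+p(z)$ would give an expression of $x$ of size at most $2/\eta+2$ with $z$ in its support. Deleting that item leaves an active word of value $x$ or $x+d$. As $\rho\ge\pi$, we conclude that $w(R)-\eta\ge\min\{\pi(x),\pi(x+d)\}=\pi(x)$.
\end{proof}

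\begin{prop}\label{prop:facet}
The function $\pi$ is a facet, and hence extreme.
\end{prop}

\begin{proof}
Let $\pi'$ be valid with $P(\pi)\subseteq P(\pi')$. By Lemma \ref{lem:facet}, $\pi'$ is a minimal function that satisfies every additive relation of $\pi$. No regularity of $\pi'$ is assumed.

\begin{claim}\label{cl:lip}
If $x$ is deep and $\pi(x)\le\pi(x+d)$, where $\|d\|\le2^{-k}r$ for an integer $k\ge0$, then $\pi'(x)-\pi'(x+d)\le2^{-k}$.
\end{claim}

\begin{cpf}
We use induction on $k$. The case $k=0$ holds because $0\le\pi'\le1$. For $k\ge1$, take $a$ from Lemma \ref{lem:B}. Then
\[\pi'(x)+\pi'(a+d)=\pi'(x+a+d)\le\pi'(x+d)+\pi'(a),\]
and therefore
\[\pi'(x)-\pi'(x+d)\le\pi'(a)-\pi'(a+d)=\tfrac12\big(\pi'(2a)-\pi'(2a+2d)\big).\]
The point $2a$ is deep, $\pi(2a)=\pi(2a+2d)$ and $\|2d\|\le2^{-(k-1)}r$. By induction, the right-hand side is at most $2^{-k}$.
\end{cpf}

\begin{claim}\label{cl:deep}
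There is $\lambda\in\R$ such that $\pi'(x)=\lambda\pi(x)$ for every deep point $x$.
\end{claim}

\begin{cpf}
Consider the open set $\Omega:=\{(x,t)\in G\times\R:\ell(x)<t<m(x)-2\eta\}$, and let $(x,t)\in\Omega$. By Lemma \ref{lem:A}, there are points $x_k\to x$ with $\pi(x_k)=t$. In any such sequence, $x_k$ is deep for large $k$. By Claim \ref{cl:lip}, the limit $F(x,t):=\lim_k\pi'(x_k)\in[0,1]$ exists and does not depend on the sequence. Constant sequences show that
\begin{equation}\label{eq:F}
\pi'(x)=F(x,\pi(x))\qquad\mbox{if }(x,\pi(x))\in\Omega.
\end{equation}

Suppose that $\omega=(x,t)$, $\omega'=(x',t')$ and $\omega+\omega'$ all lie in $\Omega$. Choose $z_k,z'_k\in A$ with $\alpha(z_k)\to x$, $\alpha(z'_k)\to x'$, $\tau(z_k)=t$ and $\tau(z'_k)=t'$. For large $k$, the word formed by these two items with base $0$ is cheap. By Lemma \ref{lem:A}, $\pi(\alpha(z_k)+\alpha(z'_k))=t+t'=\pi(\alpha(z_k))+\pi(\alpha(z'_k))$. The function $\pi'$ satisfies the same additive relation, and in the limit
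\begin{equation}\label{eq:add}
F(\omega+\omega')=F(\omega)+F(\omega').
\end{equation}

Lift $\Omega$ and $F$ to $\R^n\times\R$; the lifted set is open and connected. Given $\omega\in\Omega$, take $\omega'=(0,s)$ with $s>0$ so small that $\omega'$ and $\omega+\omega'$ lie in $\Omega$. For all small $\xi,\zeta\in\R^{n+1}$, \eqref{eq:add} gives
\[F(\omega+\xi+\zeta)+F(\omega')=F(\omega+\xi)+F(\omega'+\zeta).\]
Subtracting the same equation with $\xi=0$, we find that $g(\xi):=F(\omega+\xi)-F(\omega)$ satisfies $g(\xi+\zeta)=g(\xi)+g(\zeta)$ near the origin. Then $\xi\mapsto\lim_k2^kg(2^{-k}\xi)$ is an additive function on $\R^{n+1}$ that agrees with the bounded function $g$ near the origin, so it is linear. Thus $F$ is locally affine, and hence affine on $\Omega$. Being periodic in $x$, it has the form $F(x,t)=\lambda t+\kappa$, and $\kappa=0$ by \eqref{eq:add}.

By \eqref{eq:F}, the claim holds for deep points with $\pi(x)>\ell(x)$. If $\pi(x)=\ell(x)$, apply Lemma \ref{lem:B} with $d=0$. We get $\pi(a)=\eta$ and $\pi(x+a)=\ell(x)+\eta$. Both $(a,\pi(a))$ and $(x+a,\pi(x+a))$ lie in $\Omega$, by \eqref{eq:osc}. Hence $\pi'(x)=\pi'(x+a)-\pi'(a)=\lambda\pi(x)$.
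\end{cpf}

Put $\bar\pi:=\pi'-\lambda\pi$, so that $\bar\pi$ vanishes at all deep points, including $0$.

\begin{claim}\label{cl:word}
If $R$ is an active word with base $h$, value $x$ and weight $\pi(x)$, then $\bar\pi(x)=\bar\pi(h)$.
\end{claim}

\begin{cpf}
Each item $(a_i,w_i)$ of $R$ satisfies $\pi(a_i)\le\rho(a_i)\le w_i$, so $a_i$ is deep by \eqref{eq:item}. Moreover $\pi(x)\le\pi(h)+\sum_i\pi(a_i)\le w(R)=\pi(x)$. Equality holds throughout, so $\bar\pi(x)=\bar\pi(h)+\sum_i\bar\pi(a_i)=\bar\pi(h)$.
\end{cpf}

We finish in three steps.
\begin{enumerate}
\item Let $x$ be neutral or in $H^*$. The points of $H^*$ are low, so in both cases $\pi(x)=\mu(x)$ and $b-x$ is not low. By Lemma \ref{lem:active}, there is an active $z\in C$ with $p(z)=x$. Claim \ref{cl:word}, applied to the pair of $z$ with base $0$, gives $\bar\pi(x)=0$.
\item Let $x$ be low. By Lemma \ref{lem:rho}, there is an active cheap word $R$ of value $x$ and weight $\pi(x)$. Its base $h$ satisfies
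\[\phi(h)+\ell(x-h)\le w(R)<m(x)\le m(h)+\ell(x-h).\]
Thus $\pi(h)=\phi(h)<m(h)$, so $h$ is deep or belongs to $H^*$. In either case $\bar\pi(x)=\bar\pi(h)=0$.
\item By \eqref{eq:neutral}, there is a neutral point $x$. Then $b-x$ is neutral too, and step 1 gives $1=\pi'(x)+\pi'(b-x)=\lambda$. So $\pi'=\pi$ at all neutral and all low points. By symmetry, $\pi'=\pi$ everywhere.\qedhere
\end{enumerate}
\end{proof}

\begin{prop}\label{prop:dense}
The function $\pi$ has property (i) of Theorem \ref{th:main}, and the closure of its graph is $\Sigma$.
\end{prop}

\begin{proof}
Let $U$ be a nonempty open set with $\ell\le t\le u$ on $U$. If $m=t$ on all of $U$, then $\pi=t$ at the neutral points of $U$, which exist by \eqref{eq:neutral}. Otherwise, after shrinking $U$ and possibly replacing $(U,t)$ with $(b-U,1-t)$, we may assume that $t<m$ on $U$. Take $x\in U$.

If $t<m(x)-2\eta$, Lemma \ref{lem:A} applied to a neighborhood of $x$ in $U$ gives $t\in\pi(U)$. If not, then $\ell(x)<t-3\eta<m(x)-2\eta$. Also $\ell(0)<3\eta<m(0)-2\eta$. By Lemma \ref{lem:A}(1), applied near $x$ and near $0$, there are $z,z'\in A$ with $\tau(z)=t-3\eta$, $\tau(z')=3\eta$ and $\alpha(z)+\alpha(z')\in U$. These two items form a cheap word with base $0$, so $\pi(\alpha(z)+\alpha(z'))=t$. This proves (i).

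By (i), the closure of the graph contains $\{(x,t):\ell(x)<t<u(x)\}$, which is dense in $\Sigma$. The graph lies in $\Sigma$ by Proposition \ref{prop:minimal}.
\end{proof}

\begin{prop}\label{prop:baire}
The function $\pi$ is of Baire class 2.
\end{prop}

\begin{proof}
Call a map between metric spaces {\em tame} if its domain is covered by countably many $G_\delta$ sets, on each of which its restriction is continuous. Compositions and finite tuples of tame maps are tame. A map is also tame if its restrictions to the members of a countable $G_\delta$ cover are tame. The indicator function of a half-line is tame, and so is $\mu$, because $H^*$ is countable. Under a tame map, the preimage of an open set is a countable union of $G_\delta$ sets. By the Lebesgue--Hausdorff theorem \cite[Theorem 24.3]{Kechris}, a real function with this property is of Baire class~2. So it suffices to show that $\pi$ is tame.

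We first parametrize the set $\mathcal R$ of reduced words with at most $1/\eta$ items whose parameters are outside $A$. It contains all cheap words. Embed $K$ in $\R$ by placing its Cantor sets in the intervals $[2i,2i+1]$. A word is specified by its base, its distinct parameters $z_1<\dots<z_k$, and the multiplicities of the items of each $z_s$. Fix the base, the number $k$, the Cantor set containing each $z_s$, and the multiplicities; there are countably many choices. The increasing tuples $(z_1,\dots,z_k)$ form an open subset of a product of Cantor sets. This subset is a countable disjoint union of products $W_1\times\dots\times W_k$ of nonempty compact open sets, namely the maximal products of cylinders of equal depth that it contains. The factors of each product are pairwise disjoint, since all its tuples are increasing.

Thus $\mathcal R$ is partitioned into countably many families $\mathcal R_i$, each parametrized by one such product (a single point if $k=0$). On each product the value $v$ is continuous. It is also injective: if two different tuples had the same value, subtracting their expressions would contradict \eqref{eq:indep}, as the $W_s$ are disjoint. Hence $V_i:=v(\mathcal R_i)$ is compact, each $x\in V_i$ is the value of a unique word $R_i(x)\in\mathcal R_i$, and the parameters of $R_i(x)$ are continuous functions of $x$. Consequently, the weight of $R_i(x)$ and the indicator of the condition that $R_i(x)$ is cheap are tame on $V_i$. By Lemma \ref{lem:finite}, each $x$ lies in finitely many $V_i$. So $G$ is covered by the countably many $G_\delta$ sets
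\[X_J:=\{x\in G: x\in V_i\mbox{ if and only if }i\in J\},\qquad J\mbox{ finite}.\]

Let $\chi$ be the indicator function of the active parameters. We show by induction on $j$ that $\chi$ is tame on $C_j$. On the $G_\delta$ set $\{z\in C_j:b-p(z)\in X_J\}$, the number $\chi(z)$ is a fixed Boolean function of finitely many bits. These record, for each $i\in J$, whether $R_i(b-p(z))$ is cheap and which of its parameters in $C_1\cup\dots\cup C_{j-1}$ are active. Each bit is a tame function of $z$, which completes the induction.

Finally, let $\gamma:=\max\{0,m-\rho\}$. By Lemma \ref{lem:rho}, for $x\in X_J$ the number $\gamma(x)$ is the maximum of $0$ and the numbers $m(x)-w(R_i(x))$ such that $i\in J$ and $R_i(x)$ is active. Hence $\gamma$ is tame, and so is $\pi(x)=m(x)-\gamma(x)+\gamma(b-x)$.
\end{proof}

Propositions \ref{prop:minimal}, \ref{prop:facet}, \ref{prop:dense} and \ref{prop:baire}, together with \eqref{eq:neutral}, complete the proof of Theorem \ref{th:main}.

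\begin{remark}
The equivalence of (a) and (c) does not extend to arbitrary closed sets $\Sigma$. By Theorem \ref{th:GJ}, every symmetric function on $G$ that vanishes at $0$ and maps $G\setminus\{0,b\}$ into $[1/3,2/3]$ is minimal. If it maps $G\setminus\{0,b\}$ into $[2/5,3/5]$, then so does every minimal function with the same graph closure. None of these functions is extreme, because its values at two distinct points $x,b-x\notin\{0,b\}$ can be perturbed in both directions.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BCCZ} A.~Basu, M.~Conforti, G.~Cornu\'ejols, and G.~Zambelli. A counterexample to a conjecture of Gomory and Johnson. {\em Mathematical Programming}, 133:25--38, 2012.

\bibitem{BCD} A.~Basu, M.~Conforti, and M.~Di Summa. An extreme function which is nonnegative and discontinuous everywhere. {\em Mathematical Programming}, 179:447--453, 2020. We refer to the version of February 2018, arXiv:1802.01499.

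\bibitem{slopes} A.~Basu, M.~Conforti, M.~Di Summa, and J.~Paat. Extreme functions with an arbitrary number of slopes. In {\em Proceedings of IPCO 2016}, pages 190--201. Springer, 2016.

\bibitem{structure} A.~Basu, M.~Conforti, M.~Di Summa, and J.~Paat. The structure of the infinite models in integer programming. In {\em Proceedings of IPCO 2017}, pages 63--74. Springer, 2017.

\bibitem{light} A.~Basu, R.~Hildebrand, and M.~K\"oppe. Light on the infinite group relaxation I: Foundations and taxonomy. {\em 4OR}, 14(1):1--40, 2016.

\bibitem{BHM} A.~Basu, R.~Hildebrand, and M.~Molinaro. Minimal cut-generating functions are nearly extreme. arXiv:1701.06698, 2017.

\bibitem{DiSumma} M.~Di Summa. Piecewise smooth extreme functions are piecewise linear. {\em Mathematical Programming}, 179, 2020.

\bibitem{GJ1} R.~E. Gomory and E.~L. Johnson. Some continuous functions related to corner polyhedra, I. {\em Mathematical Programming}, 3:23--85, 1972.

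\bibitem{GJ2} R.~E. Gomory and E.~L. Johnson. Some continuous functions related to corner polyhedra, II. {\em Mathematical Programming}, 3:359--389, 1972.

\bibitem{tspace} R.~E. Gomory and E.~L. Johnson. T-space and cutting planes. {\em Mathematical Programming}, 96:341--375, 2003.

\bibitem{Haight} J.~A. Haight. Difference covers which have small $k$-sums for any $k$. {\em Mathematika}, 20:109--118, 1973.

\bibitem{Kechris} A.~S. Kechris. {\em Classical Descriptive Set Theory}. Graduate Texts in Mathematics 156. Springer, 1995.

\bibitem{KZ} M.~K\"oppe and Y.~Zhou. On the notions of facets, weak facets, and extreme functions of the Gomory--Johnson infinite group problem. In {\em Proceedings of IPCO 2017}, pages 330--342. Springer, 2017. Full version: arXiv:1911.06199.

\bibitem{inject} M.~K\"oppe and Y.~Zhou. All cyclic group facets inject. arXiv:1807.09758, 2018.

\bibitem{LB} T.~M. Lebair and A.~Basu. Approximation of minimal functions by extreme functions. arXiv:1708.04344, 2017.

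\bibitem{Mycielski} J.~Mycielski. Independent sets in topological algebras. {\em Fundamenta Mathematicae}, 55:139--147, 1964.

\bibitem{Ruzsa} I.~Z. Ruzsa. More differences than multiple sums. arXiv:1601.04146, 2016.

\end{thebibliography}

\end{document}
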